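# BEYOND RIDGE: THE PRICE OF REMEMBERING ONLY WHAT THE GRAPH CANNOT EXPLAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For ridge regression on fixed graph representations, a node whose label can be recovered after deletion reveals little about its membership through a noisy query. We determine how far this principle extends to arbitrary learners and unrestricted membership attacks.

Consider first supervision deletion: the graph and features are fixed, the label alphabet is finite, and the training set is chosen independently of the labels. We prove that every learner has a randomized replacement whose expected error is at most $1+\varepsilon$ times larger on every labeling. At every node of every dataset, the replacement's white-box membership advantage is at most $O(\varepsilon^{-3})$ times its own leave-one-out error. On average over the training set and the deleted node, the advantage is at most $O(\varepsilon^{-2})$ times the original learner's error. Both exponents are optimal. The replacement need not be computationally efficient.

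Under full node deletion, when the learner sees only sampled nodes and its entire prediction function is exposed, such a replacement need not exist. We construct a relational problem on which $n-1$ training nodes suffice for error $O(2^{-n})$, and every learner that accurate has membership advantage $1-o(1)$. For partial concept classes of VC dimension $d$ and $n\gtrsim(d/\delta)\log(1/\delta)$, the least worst-case advantage at error $\delta\le 1/8$ is $\Theta(d\log(1/\delta)/n)$.

## 1 INTRODUCTION

A node classifier has two routes to a training node's label. It can store the label, or it can infer the label from the rest of the graph. Unlearning closes only the first route. A deletion audit therefore faces two questions: could the node's participation be detected, and can its label still be recovered?

Anonymous (2027) showed that one quantity can answer both. For ridge regression observed through a single noisy query, and under an alignment assumption, membership advantage increases with the leave-one-out residual while post-deletion reconstruction decreases with it. They interpret this as a general principle, that a model's memory of a node is limited to what the node's context leaves unexplained. They leave many queries, released weights and full node deletion open.

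The principle cannot hold for every learner as it stands, since an accurate learner may copy its training set into its weights. The substantive question is whether accuracy ever *requires* more memory than the residual. There is a reason to think it might. A label that is easy to predict can still be useful for predicting other labels, and a learner that uses it may reveal it.

Under supervision deletion we answer this question up to absolute constants. Every learner can be brought onto a residual frontier at an arbitrarily small relative loss of accuracy. The accuracy guarantee holds for each labeling separately, so no homophily or block model is assumed. The slope of the frontier depends on the loss permitted, and we find its optimal order. Under full node deletion the answer is negative.

These results describe what learners can achieve. They do not certify any particular trained network.

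**Contributions.**

1. **A residual frontier within reach of every learner.** Under supervision deletion with a label-independent training set, a factor $1+\varepsilon$ in error suffices for a white-box frontier with slope $O(\varepsilon^{-3})$ at every node and $O(\varepsilon^{-2})$ on average (Theorem 1).
2. **Matching lower bounds.** Neither exponent can be improved, even for binary labels and a random training split (Theorem 2).
3. **Failure under full node deletion.** When the learner sees only sampled nodes and its whole prediction function is exposed, a smaller residual can force a larger advantage. We obtain the optimal order for partial concept classes at large enough sample sizes (Theorem 3 and Corollary 1).

## 2 RELATED WORKS

**Residuals and membership.** Yeom et al. (2018) lower-bound membership advantage by the generalization gap and show that generalization does not prevent leakage. Residuals and leverage govern per-example exposure in linear models (Dorseuil et al., 2026; Anonymous, 2027), and homophily is associated with less memorization in graph neural networks (Jamadandi et al., 2025). For interpolating learners, Haghifam et al. (2022) relate risk to the information in the leave-one-out *loss pattern*. An attacker holding the whole model can see more than that pattern.

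**Private and stable learners.** Label privacy and public unlabeled data make VC classes privately learnable (Chaudhuri & Hsu, 2011; Alon et al., 2019). Dagan & Feldman (2020) and Hopkins et al. (2022) give general stable or semi-private learners. Differential privacy is stronger than the guarantee studied here, but these works bound error additively and uniformly over a class. Ullah et al. (2021) connect total variation stability to exact unlearning.

**Posterior sampling.** One posterior sample has at most twice the Bayes error (Cover & Hart, 1967; Haussler, Kearns & Schapire, 1994), and voting over many samples approaches it (Ng & Jordan, 2001). Posterior sampling is also a known privacy mechanism (Wang et al., 2015). We use these ideas, the passage from Bayes rules to pointwise guarantees (Wald, 1950), and correlated sampling (Holenstein, 2007).

**Forced leakage.** Accuracy can require memorization (Feldman, 2020; Attias et al., 2024). The correlation step in Theorem 2 is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Theorem 3 builds on the fact that random tournaments have no small dominating set (Erdős, 1963). Logarithmic lower bounds are known for the *compression size* of partial classes (Alon et al., 2021; Pabbaraju, 2026), whereas ours concerns the membership advantage of arbitrary randomized learners. Our matching upper bound adapts the sampled boosting of da Cunha et al. (2025).

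**Gap.** To our knowledge, no earlier result nearly preserves an arbitrary learner's error on every labeling while bounding all membership attacks by the residual, or identifies the cost of doing so.

## 3 THEORETICAL ANALYSIS

We treat supervision deletion first and full node deletion second. All proofs are in Appendix A.

### 3.1 Preliminaries and Threat Model

**Data, learner, deletion.** Fix a graph on a finite node set $V$, its features, and a finite label alphabet $\mathcal Y$ with $|\mathcal Y|\ge2$. A labeling is any $y\in\mathcal Y^V$. A dataset $y_L$ consists of a set $L\subseteq V$ and its labels.

A *learner* $A$ assigns to each dataset a distribution $A(y_L)$ over prediction vectors $h\in\mathcal Y^V$. It may use the graph and features in any way. It *interpolates* if $h_L=y_L$ almost surely. Deleting the supervision of $F\subseteq L$ and retraining gives $A(y_{L\setminus F})$.

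**Membership game.** The attacker knows the learner and all the data, but not the training coins. It sees all of $h$, and its optimal advantage is
$$\mathrm{Adv}_A(y,L,F):=\mathrm{TV}\big(A(y_L),A(y_{L\setminus F})\big).$$
For the learners we construct, $h$ is the entire released model. The bounds therefore cover white-box access and any number of queries.

**Reconstruction game.** The attacker reads the retrained model's predictions on $F$. It succeeds with probability $a_{\rm rec}=1-s_A$, where the *residual* is
$$s_A(y,L,F):=\mathbb P_{h\sim A(y_{L\setminus F})}[h_F\ne y_F].$$
We write $v$ for $F=\{v\}$.

**Design.** A *design* is a distribution over pairs $(L,v)$ with $v\in L$ that does not depend on $y$. Write $\bar s_A(y)$ and $\overline{\mathrm{Adv}}_A(y)$ for averages over the design.

The main example is the *random split* of rate $p$. Here $v$ is uniform, and each other node joins $L$ independently with probability $p$. Then $\bar s_A(y)$ is the expected test error per unlabeled node when nodes are labeled independently at rate $p$. In the same experiment, $\overline{\mathrm{Adv}}_A(y)$ is the expected advantage per labeled node.

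### 3.2 The Optimal Frontier under Supervision Deletion

**Theorem 1 (Universal residual frontier).** *Fix a design, a learner $A$ and $\varepsilon\in(0,1]$. There is an interpolating learner $B$ such that, for every labeling $y$:*

*(a) $\bar s_B(y)\le(1+\varepsilon)\,\bar s_A(y)$.*

*(b) For all $F\subseteq L\subseteq V$,*
$$s_B(y,L,F)\ \le\ \mathrm{Adv}_B(y,L,F)\ \le\ 1600\,\varepsilon^{-3}\,s_B(y,L,F).$$

*(c) $\overline{\mathrm{Adv}}_B(y)\le500\,\varepsilon^{-2}\,\bar s_A(y)$.*

With $K=1600\varepsilon^{-3}$, part (b) reads
$$a_{\rm rec}+\mathrm{Adv}/K\ \le\ 1\ \le\ a_{\rm rec}+\mathrm{Adv}.$$
For $B$, the success probability of one reconstruction query therefore determines the best membership advantage up to a factor $K$. This factor does not depend on the graph, the number of classes or the training size. Part (b) involves no averaging, so it also covers batches and requests that depend on the labels.

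The proof starts from minimax duality. Accuracy and exposure are constrained separately for each labeling, so duality produces *two* unrelated priors. Voting over a fixed number of samples from their mixture readily gives $\varepsilon^{-3}$ in (c). To obtain $\varepsilon^{-2}$ we give the priors different roles: samples from the accuracy prior vote, and samples from the exposure prior decide when voting stops (Lemma 2).

**Theorem 2 (Both exponents are optimal).** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are a node set with binary labels, a random split and a learner $A$ such that every learner $B$ satisfying Theorem 1(a), interpolating or not, has*

*(i) a triple $(y,L,v)$ with $\mathrm{Adv}_B(y,L,v)>c\,\varepsilon^{-3}s_B(y,L,v)$, and*

*(ii) a labeling $y$ with $\bar s_A(y)\le C\varepsilon^2$ and $\overline{\mathrm{Adv}}_B(y)\ge c$.*

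In this example there are about $\varepsilon^{-2}$ candidate labelings. A typical training label is almost certain in advance, but it often eliminates one candidate. Near-optimal prediction elsewhere requires keeping track of the surviving candidates, which reveals who was in the training set. Reconstruction accuracy close to one then coexists with a constant membership advantage, for *every* sufficiently accurate learner.

### 3.3 Forced Exposure under Full Node Deletion

Theorem 1 lets the learner use the whole unlabeled graph before and after deletion. We now remove that access.

**Definition 1 (Sampled nodes).** Let $\mathcal X$ be a finite universe of node records, where any two records determine the edge between them. A *population* is a distribution on $\mathcal X\times\{\pm1\}$. The learner receives $n$ independent labeled nodes $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, and their induced graph. It releases a function $h:\mathcal X\to\{\pm1\}$. Deleting node $i$ removes its record, label and edges, leaving $S^{-i}$. With $i$ uniform, set
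$$\bar s_B=\mathbb P_{h\sim B(S^{-i})}[h(x_i)\ne y_i],\qquad \overline{\mathrm{Adv}}_B=\mathbb E\,\mathrm{TV}\big(B(S),B(S^{-i})\big).$$

Here $h$ is the full behavior of the served system, including its use of any retained graph.

A *partial concept class* is a family of partial functions from $\mathcal X$ to $\{\pm1\}$. Its VC dimension is the largest size of a set on which it realizes every binary pattern. A population is *realizable* if one member of the class agrees with its entire support.

**Theorem 3 (Accuracy forces exposure).** *Let $n\ge2$, $d\ge1$ and $\eta>0$. There are a partial class of VC dimension at most $d$ and a random realizable population such that, averaging also over the population:*

*(a) For every learner $B$ and every $\lambda\in[0,1]$,*
$$\overline{\mathrm{Adv}}_B\ \ge\ \lambda\big(1-2^{1+\lambda n/d}\,\bar s_B\big)-\eta .$$

*(b) If $d=1$, some learner $A$ has $\bar s_A\le2^{-n}+\eta$.*

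*In the other direction:*

*(c) For every partial class of VC dimension at most $d$ and every integer $T\ge1$, some learner has $\overline{\mathrm{Adv}}\le15dT/n$ and $\bar s\le2^{-T}+15dT/n$ on every realizable population.*

**Corollary 1.** *In the setting of Definition 1:*

*(i) There is a random population on which average error $2^{1-n}$ is attainable and, for every $C\ge1$, each learner with average error at most $C2^{1-n}$ has average advantage at least $1-\log_2(16Cn)/n$.*

*(ii) Let $\delta\le1/8$ and $n\ge30(d/\delta)\lceil\log_2(2/\delta)\rceil$. Consider learners with error at most $\delta$ on every realizable population. For the hardest partial class of VC dimension at most $d$, their least worst-case advantage is $\Theta(d\log(1/\delta)/n)$.*

Part (i) rules out an analogue of Theorem 1 in this setting, whatever constants are allowed. Table 1 collects the results.

| Deletion | Accuracy required | Quantity | Optimal worst-case order |
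|---|---|---|---|
| Supervision | Factor $1+\varepsilon$ on every labeling | Advantage over own residual, at each node | $\varepsilon^{-3}$ |
| Supervision | Factor $1+\varepsilon$ on every labeling | Mean advantage over original error | $\varepsilon^{-2}$ |
| Full node, partial classes | Error $\delta$, as in Corollary 1(ii) | Mean advantage | $d\log(1/\delta)/n$ |

Table 1: The least exposure compatible with each accuracy requirement.

## 4 CONCLUSION

When the graph is fixed and only labels are deleted, a residual frontier is compatible with almost all of any learner's accuracy, even against an attacker holding the whole model. Its slope must grow as the permitted loss shrinks, and Theorems 1 and 2 give the exact rates. When the nodes themselves are sampled and deleted, accuracy can require keeping some nodes in order to explain the others. **A node that is easy to predict may still have to be remembered, because other predictions depend on it.**

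## 5 AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A THEORY: PROOFS AND EXTENDED DISCUSSION

### A.1 Key Quantities and Duality

Let $\mathcal C(y_R)$ be the set of labelings that agree with the dataset $y_R$. For a weight function $\alpha$ on labelings, write $\alpha(\mathcal C)=\sum_{y\in\mathcal C}\alpha(y)$ and $\langle\alpha,f\rangle=\sum_y\alpha(y)f(y)$.

Learners form a finite product of simplices, on which $s_B$ is linear and $\mathrm{Adv}_B$ is continuous and convex. Let $\mathcal B_K$ be the set of interpolating learners with $\mathrm{Adv}_B(y,L,F)\le Ks_B(y,L,F)$ for all $y$ and all $F\subseteq L$. This set is compact and convex.

**Lemma 1 (Duality).** *Let $f_1,\dots,f_r$ be continuous convex functions on a compact convex set $\mathcal B$. Suppose that for all strictly positive $w_1,\dots,w_r$, some $B\in\mathcal B$ has $\sum_iw_if_i(B)\le0$. Then some $B\in\mathcal B$ has $f_i(B)\le0$ for all $i$.*

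*Proof.* The map $w\mapsto\min_B\sum_iw_if_i(B)$ is continuous, so it is nonpositive on the closed simplex. The sum is convex in $B$ and linear in $w$. The minimax theorem (Sion, 1958) gives $\min_B\max_if_i(B)\le0$. □

### A.2 The Two-Stream Vote

Fix strictly positive weights $\alpha,\beta$ on $\mathcal Y^V$ and an integer $k\ge2$. Take two independent Poisson streams of labelings on the time axis $(0,\infty)$. Labeling $y$ arrives as a *voter* at rate $\alpha(y)$ and as a *clock* at rate $\beta(y)$. On a dataset $y_R$, the learner $W$ proceeds as follows.

1. Discard all arrivals outside $\mathcal C(y_R)$.
2. Let $y^*$ be the first remaining clock, and let $\tau$ be the arrival time of the $(k+1)$-st remaining clock.
3. At each node $u$, give label $j$ one point for each remaining voter before time $\tau$ that labels $u$ with $j$. Give $y^*_u$ a further $k$ points. Output the label with most points, breaking ties in a fixed order.

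The learner $W$ interpolates, because only the observed label receives points at a node of $R$.

**Lemma 2 (Accuracy and stability).** *Fix a dataset $y_R$, and put $\mathcal C=\mathcal C(y_R)$ and $b=\beta(\mathcal C)$.*

*(i) Let $v\notin R$ and let $a$ be any label. Let $\alpha_j,\beta_j$ be the weights of $\{y'\in\mathcal C:y'_v=j\}$, and put $\bar\alpha=\sum_{j\ne a}\alpha_j$ and $\bar\beta=\sum_{j\ne a}\beta_j$. For $h\sim W(y_R)$,*
$$\mathbb E[\alpha_a-\alpha_{h_v}]\le4\bar\alpha/k+3\bar\beta .$$

*(ii) If $y_L$ extends $y_R$ and $\mathcal C'=\mathcal C(y_L)$, then*
$$\mathrm{TV}\big(W(y_L),W(y_R)\big)\le(k+1)\,(\alpha+\beta)(\mathcal C\setminus\mathcal C')/b .$$

*Proof.* The time $\tau$ has the Gamma law with shape $k+1$ and rate $b$. Hence $\mathbb E\tau=(k+1)/b$ and $\mathbb E[1/\tau]=b/k$. The clock labelings are independent of $\tau$, and $\mathbb P[y^*_v\ne a]=\bar\beta/b$.

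(i) Let $N_j$ count the votes for $j$ at $v$. Given $(\tau,y^*)$, these counts are independent Poisson variables with means $\tau\alpha_j$. Put $\Delta=(\alpha_a-\alpha_{h_v})_+$.

*Case $y^*_v=a$.* Let $j$ satisfy $x:=\alpha_j/\alpha_a<1$. Outputting $j$ requires $N_j-N_a\ge k$. We have
$$\mathbb E\big[x^{N_a-N_j}\mid\tau,y^*\big]=\exp\big(\tau\alpha_a(x-1)+\tau\alpha_j(x^{-1}-1)\big)=1 .$$
By Markov's inequality, $j$ is output with probability at most $x^k$. Its contribution to the conditional mean of $\Delta$ is at most
$$(\alpha_a-\alpha_j)x^k=\alpha_j(1-x)x^{k-1}\le\alpha_j/k .$$
Summing over $j$ gives $\mathbb E[\Delta\mid y^*]\le\bar\alpha/k$.

*Case $y^*_v\ne a$.* Suppose $\Delta>0$ and write $j=h_v$, so that $j\ne a$. Then $N_a\le N_j+k$, and therefore
$$\tau\Delta\le(\tau\alpha_a-N_a)+(N_j-\tau\alpha_j)+k .$$
Apply $z\le w+z^2/(4w)$ to the two brackets, with $w=\tau\alpha_a/k$ and $w=\tau\bar\alpha/k$ respectively. This gives
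$$\Delta\le\frac{\alpha_a+\bar\alpha}{k}+\frac k\tau\Big(1+\frac Z4\Big),\qquad Z:=\frac{(N_a-\tau\alpha_a)^2}{\tau\alpha_a}+\frac{\sum_{i\ne a}(N_i-\tau\alpha_i)^2}{\tau\bar\alpha}.$$
Since $\alpha_a\le\Delta+\bar\alpha$ and $k\ge2$,
$$\Delta\le\frac{4\bar\alpha}k+\frac{2k}\tau\Big(1+\frac Z4\Big).$$
This inequality also holds when $\Delta=0$. As $\mathbb E[Z\mid\tau,y^*]=2$, we obtain $\mathbb E[\Delta\mid y^*]\le4\bar\alpha/k+3b$. The present case has probability $\bar\beta/b$, which proves (i).

(ii) Use the same streams in both runs, and let $\tau$ be the stopping time on $y_R$. If no labeling in $\mathcal C\setminus\mathcal C'$ arrives by time $\tau$, the runs use the same arrivals and return the same output. The expected number of such voters is $\alpha(\mathcal C\setminus\mathcal C')\,\mathbb E\tau$. The expected number of such clocks is $(k+1)\beta(\mathcal C\setminus\mathcal C')/b$. Their sum bounds the probability that the runs differ. □

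### A.3 Proof of Theorem 1

Let $k=\lceil10/\varepsilon\rceil$ and $K=k(k+1)^2$. Then $K\le1600\varepsilon^{-3}$ and $4k^2\le500\varepsilon^{-2}$.

Every interpolating learner satisfies the first inequality in (b), because the event $h_F\ne y_F$ has probability zero before deletion. By Lemma 1, it therefore suffices to find, for any strictly positive weights $\pi,\pi'$, a learner $B\in\mathcal B_K$ with
$$\langle\pi,\bar s_B\rangle+\langle\pi',\overline{\mathrm{Adv}}_B\rangle\le(1+10/k)\,e+4k^2e', \tag{1}$$
where $e=\langle\pi,\bar s_A\rangle$ and $e'=\langle\pi',\bar s_A\rangle$.

Set
$$\alpha=\pi,\qquad\beta=\pi/k+k^2\pi',\qquad\gamma=\alpha+\beta .$$
Let $P$ output a labeling consistent with the data, drawn with probability proportional to $\gamma$. Let $B$ run $P$ with probability $1/k$ and $W$ otherwise. Then $B$ interpolates.

**The pointwise frontier.** Let $\mathcal C=\mathcal C(y_{L\setminus F})$ and $\mathcal C'=\mathcal C(y_L)$. The law $P(y_L)$ is $P(y_{L\setminus F})$ conditioned on $\mathcal C'$. Hence
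$$\mathrm{Adv}_P=s_P=\gamma(\mathcal C\setminus\mathcal C')/\gamma(\mathcal C).$$
Lemma 2(ii) and convexity give
$$\mathrm{Adv}_B(y,L,F)\le(k+1)\,\gamma(\mathcal C\setminus\mathcal C')/\beta(\mathcal C). \tag{2}$$
Since $\gamma\le(k+1)\beta$, the right side is at most $(k+1)^2s_P$. Also $s_B\ge s_P/k$. Thus $B\in\mathcal B_K$.

**Weighted error and exposure.** Fix $(L,v)$, a dataset $y_R$ on $R=L\setminus\{v\}$, and a label $a$. Use the notation of Lemma 2(i). Predicting $h_v$ incurs $\alpha$-weighted error $\bar\alpha+\alpha_a-\alpha_{h_v}$ on $\mathcal C$. Under $P$,
$$\mathbb E[\alpha_a-\alpha_{h_v}]\le\alpha_a(\bar\alpha+\bar\beta)/\gamma(\mathcal C)\le\bar\alpha+\bar\beta .$$
Combining this with Lemma 2(i),
$$\sum_{y\in\mathcal C}\alpha(y)\,s_B(y,L,v)\le(1+5/k)\bar\alpha+3\bar\beta. \tag{3}$$
For the exposure, use the bound $1$ when $y_v\ne a$ and use (2) when $y_v=a$. This gives
$$\sum_{y\in\mathcal C}\beta(y)\,\mathrm{Adv}_B(y,L,v)\le(k+1)\bar\alpha+(k+2)\bar\beta. \tag{4}$$

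The left sides of (3) and (4) do not depend on $a$. Draw $a$ as the prediction of $A(y_R)$ at $v$. Then $\bar\alpha$ has mean $\sum_{y\in\mathcal C}\alpha(y)s_A(y,L,v)$, and likewise for $\bar\beta$. Now sum over $y_R$ and average over the design. Since $\langle\beta,\bar s_A\rangle=e/k+k^2e'$ and $\pi'\le\beta/k^2$,
$$\langle\pi,\bar s_B\rangle\le(1+8/k)e+3k^2e',$$
$$\langle\pi',\overline{\mathrm{Adv}}_B\rangle\le\frac{k+2+2/k}{k^2}\,e+(k+2)e'\le\frac2k\,e+k^2e'.$$
Adding these proves (1). □

**Remark 1 (Known label law).** Suppose the law of $y$ given the graph and features is known and has full support. Take $\alpha$ to be that law and $\beta=\alpha/k$, and define $B$ as above. By (3), its error at each node is within a factor $1+8/k$ of the Bayes error. By (2), $\mathrm{Adv}_B(y,L,v)\le(k+1)^2(1-\mathbb P[y_v\mid y_{L\setminus\{v\}}])$. This learner uses $O(k^2)$ posterior samples in expectation and is a variant of the voting Gibbs classifier of Ng & Jordan (2001).

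### A.4 Proof of Theorem 2

**The instance.** Put $M=\lfloor2^{-24}\varepsilon^{-2}\rfloor$, which is large when $\varepsilon_0$ is small. Let $V$ consist of blocks $V_0,\dots,V_M$, each of size $g=2^M$, and identify $V_0$ with $\{\pm1\}^M$. The edges are immaterial.

For $j\in[M]$, the labeling $y^j$ equals $x_j$ at $x\in V_0$, equals $+1$ on $V_j$, and equals $-1$ elsewhere. Choose the split rate $p$ so that $(1-p)^g=q:=1/16$. Then $pg\le\ln16<3$.

Let $A$ take the majority at each node over those $y^j$ consistent with the data, with ties going to $-1$. On $y^j$ it errs only in $V_0\cup V_j$, so $\bar s_A(y^j)\le2/M$. If $B$ satisfies Theorem 1(a), then
$$\Gamma:=\frac1M\sum_j\big(\bar s_B(y^j)-\bar s_A(y^j)\big)\le\frac{2\varepsilon}M\le2^{-11}M^{-3/2}. \tag{5}$$
Since $A$ is the majority rule, each retained dataset and target node contributes a nonnegative amount to $\Gamma$.

Let $\Lambda$ contain each node independently with probability $p$. The random split satisfies, for any function $f$,
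$$\mathbb Ef(L\setminus\{v\},v)=\frac{\mathbb E\sum_{v\notin\Lambda}f(\Lambda,v)}{(1-p)|V|}=\frac{\mathbb E\sum_{v\in\Lambda}f(\Lambda\setminus\{v\},v)}{p|V|}. \tag{6}$$

For $R$ disjoint from $V_0$, let $B_R$ be the output law of $B$ on the dataset that labels all of $R$ with $-1$. The labelings $y^j$ consistent with this dataset are those with $j\in U(R):=\{j\in[M]:R\cap V_j=\emptyset\}$.

In Steps 1–3, $R$ has the law of $\Lambda$ conditioned on missing $V_0$, an event of probability $q$, and $h\sim B_R$. Each $j$ lies in $U=U(R)$ independently with probability $q$.

**Step 1: the output correlates with $U$.** Let $x$ be uniform on $V_0$. Put $X=\sum_{j\in U}x_j$ and $\hat h_j=\mathbb E_x[x_jh_x]$. Bessel's inequality gives $\sum_j\hat h_j^2\le1$.

At node $x$, the prediction $h_x$ is wrong for $(|X|-Xh_x)/2$ more indices $j\in U$ than the majority is. Keeping only these contributions to $\Gamma$ and using (6),
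$$\Gamma\ge\frac q{2M(M+1)}\,\mathbb E\Big[|X|-\sum_{j\in U}\hat h_j\Big].$$
For $M\ge16$ we have $\mathbb EX^2=qM$ and $\mathbb EX^4\le4(qM)^2$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt M/8 .$$
By (5), $\mathbb E\sum_{j\in U}\hat h_j\ge3\sqrt M/32$. Since $q\sum_j\hat h_j\le\sqrt M/16$,
$$\sum_j\mathbb E\big[(\mathbf 1\{j\in U\}-q)\hat h_j\big]\ge\sqrt M/32. \tag{7}$$

**Step 2: blocks are detectable.** Given $R$, couple $h^{(j)}\sim B_{R\setminus V_j}$ maximally with $h$, and let $t_j=\mathbb P[h^{(j)}\ne h]$. The law of $h^{(j)}$ is the law of $h$ given $j\in U$. Thus (7) says
$$\sum_j\mathbb E\big[\hat h^{(j)}_j-\hat h_j\big]\ge\sqrt M/2 .$$
For the same reason,
$$\mathbb E(\hat h^{(j)}_j-\hat h_j)^2\le2(q^{-1}+1)\,\mathbb E\hat h_j^2=34\,\mathbb E\hat h_j^2 .$$
Two applications of Cauchy–Schwarz give
$$\sqrt M/2\le\sum_j\big(34\,t_j\,\mathbb E\hat h_j^2\big)^{1/2}\le\Big(34\sum_jt_j\Big)^{1/2}.$$
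Hence $\sum_jt_j\ge M/136$.

**Step 3: individual nodes are detectable.** Fix $j$ and let $N=|R\cap V_j|$. Let $w_m$ be the mean of $\mathrm{TV}(B_R,B_{R\setminus\{v\}})$ given $N=m$, for $v$ uniform in $R\cap V_j$. Removing the nodes of $R\cap V_j$ in random order gives $t_j\le\sum_{m\ge1}\mathbb P[N\ge m]\,w_m$. Moreover,
$$\mathbb P[N\ge m]\le\binom gmp^m\le\mathbb P[N=m]/q .$$
Therefore $I:=\sum_{v\in R}\mathrm{TV}(B_R,B_{R\setminus\{v\}})$ satisfies $\mathbb EI\ge q\sum_jt_j\ge M/2176$.

Since $I\le|R|$ and $pg<3$, we have $\mathbb EI^2\le16M^2$. Also $\operatorname{Var}|U|\le M$. Cauchy–Schwarz gives
$$\mathbb E[\,|U|\,I\,]\ge qM\,\mathbb EI-4M^{3/2}.$$

Now draw $j$ uniformly and $(L,v)$ from the design. Let $\mathcal E$ be the event that $L$ misses $V_0\cup V_j$. By (6), for large $M$,
$$\mathbb E\big[\mathrm{Adv}_B(y^j,L,v)\mathbf 1_{\mathcal E}\big]=\frac{q\,\mathbb E[\,|U|\,I\,]}{Mp|V|}\ge c_1, \tag{8}$$
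where $c_1>0$ is an absolute constant, because $p|V|\le3(M+1)$. Together with $\bar s_A(y^j)\le2/M$, this proves (ii).

**Step 4: the residual on $\mathcal E$ is much smaller.** Fix $(L,v)$ with $L\cap V_0=\emptyset$ and $v\in V_i$, and put $R=L\setminus\{v\}$. The number of indices $j$ for which $\mathcal E$ holds is $u=|U(R)\setminus\{i\}|$. Each of them has residual $\rho:=\mathbb P_{h\sim B_R}[h_v=+1]$.

If $u\ge1$, then $A$ predicts $-1$ at $v$. The excess error of $B$, summed over $j\in U(R)$, is then at least $\rho(u-1)$. So in all cases $\rho u$ is at most twice this excess plus $\mathbf 1\{u=1\}$. The variable $u$ is binomial with parameters $M-1$ and $q$. For large $M$, it follows that
$$\mathbb E\big[s_B(y^j,L,v)\mathbf 1_{\mathcal E}\big]\le2\Gamma+(15/16)^{M-2}\le M^{-3/2}.$$
Comparing with (8), some triple has $\mathrm{Adv}_B>(c_1/2)M^{3/2}s_B$. This proves (i). □

### A.5 Proof of Theorem 3

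Fix $m\ge n$ with $(1+2^{n+1})n^2/m\le\eta/2$. We let an integer $N$ tend to infinity with $n,d,m$ fixed. All $o(1)$ terms are uniform over learners and over $\lambda$.

**One block.** Join every pair of records in $[N]$ by an edge with a direction and a sign. Choose the edges so that the following holds for every set $X_0$ of at most $2m$ records:

> Each of the $4^{|X_0|}$ possible patterns of edges to $X_0$ occurs for a fraction $4^{-|X_0|}\pm N^{-2/5}$ of the other records.

For large $N$, independent uniform choices have this property with positive probability, by Hoeffding's inequality and a union bound.

Let $\mathcal Z=[N]\times\{\pm1\}$, and write $\mathbb E_{\mathcal Z}$ for the uniform average. Call two labeled records *compatible* if their records differ and the sign of their edge equals the label of its head. A *clique* is a pairwise compatible subset of $\mathcal Z$. Put $\chi_z(z')=1$ for compatible pairs and $\chi_z(z')=-1$ otherwise. For $Q\subseteq\mathcal Z$, define
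$$\chi_Q=\prod_{z\in Q}\chi_z,\qquad\varphi_Q=\sum_{Q'\subseteq Q}\chi_{Q'}=2^{|Q|}\,\mathbf 1\{\text{compatible with all of }Q\}.$$

Fix $z'=(x',y')$ and $x\ne x'$. The four states of the edge between $x$ and $x'$ give the four possible values of $(\chi_{(x,+)}(z'),\chi_{(x,-)}(z'))$. The pattern property therefore implies
$$|\mathbb E_{\mathcal Z}\chi_Q|=O(N^{-2/5})\qquad\text{for }1\le|Q|\le2m. \tag{9}$$

By (9), each clique of size $\ell<m$ has $(1+o(1))2^{-\ell}|\mathcal Z|$ one-point extensions. Its number of ordered extensions to size $m$ thus depends only on $\ell$, up to a factor $1+o(1)$. Consequently, in a uniformly random ordered $m$-clique, the member following an initial segment $Q$ has density $(1+o(1))\varphi_Q$ with respect to the uniform law.

**Lemma 3 (An accurate release names its sources).** *To each $h:[N]\to\{\pm1\}$ one can assign a set $J(h)\subseteq\mathcal Z$ of size at most $2mN^{1/3}$ with the following property. For every clique $Q$ with $|Q|<m$, the error of $h$ on the member following $Q$ is at least $2^{-1-|Q\cap J(h)|}-o(1)$.*

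*Proof.* Put $f(x,y)=y\,h(x)$ and $\theta=N^{-1/6}$. Call $Q'$ *heavy* if $|Q'|\le m$ and $|\mathbb E_{\mathcal Z}f\chi_{Q'}|\ge\theta$. Suppose there are $r$ heavy sets. Add their characters with signs that make each correlation with $f$ positive. Cauchy–Schwarz and (9) give
$$r^2\theta^2\le r+O(r^2N^{-2/5}).$$
So $r\le2N^{1/3}$ for large $N$. Let $J(h)$ be the union of the heavy sets.

Put $Q_0=Q\cap J(h)$. A subset of $Q$ that is not contained in $Q_0$ is nonempty and not heavy. Expanding $\varphi_Q$, the error of $h$ is therefore
$$\mathbb E_{\mathcal Z}\Big[\varphi_Q\frac{1-f}2\Big]+o(1)=\mathbb E_{\mathcal Z}\Big[\varphi_{Q_0}\frac{1-f}2\Big]+o(1).$$
A fraction $4^{-|Q_0|}+o(1)$ of records point to every member of $Q_0$, with that member's label as the sign. Both labels of such a record are compatible with $Q_0$, and $h$ is wrong on one of them. The last expectation is thus at least $\frac12\,2^{|Q_0|}4^{-|Q_0|}-o(1)$. □

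**The class and the population.** Take $d$ disjoint copies of the block, with no edges between them. The class consists of all partial labelings that form a clique in each block. Two records in one block cannot be shattered, because their edge fixes the label of its head. So the VC dimension is at most $d$.

Choose an independent uniform $m$-clique in each block, and let the population be uniform on their union. It is realizable.

Sampling without replacement within each block changes the law of $S$ by at most $n^2/m$ in total variation. Both $\bar s_B$ and $\overline{\mathrm{Adv}}_B$ are means of $[0,1]$-valued functions of $S$. By the choice of $m$, it suffices to prove (a) and (b) under this modified law with $o(1)$ in place of $\eta$.

Under the modified law, $S$ is exchangeable. Given $S^{-i}$, the node $z_i$ lies in a uniform block. Within that block it has density $(1+o(1))\varphi_Q$, where $Q$ is the set of retained nodes there.

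**Proof of (a).** Let $J(h)$ be the union over blocks of the sets from Lemma 3. Let $\kappa(h,S)$ count the nodes of $S$ in $J(h)$.

First let $h\sim B(S^{-i})$ and $\kappa^-=\kappa(h,S^{-i})$. Lemma 3 and convexity over the $d$ blocks give
$$\bar s_B\ge\tfrac12\,\mathbb E\,2^{-\kappa^-/d}-o(1).$$
By Markov's inequality,
$$\mathbb P[\kappa^-<\lambda n]\le2^{1+\lambda n/d}\,\bar s_B+o(1). \tag{10}$$
Given $(S^{-i},h)$, the density of $z_i$ within its block is at most $2^n$ for large $N$, while $|J(h)|=o(N)$. Hence $\mathbb P[z_i\in J(h)]=o(1)$.

Consider the $[0,1]$-valued test
$$\psi(h,S,i)=\mathbf 1\{z_i\notin J(h)\}\,\big(1-\lambda\mathbf 1\{\kappa(h,S)<\lambda n\}\big).$$
When $h\sim B(S^{-i})$, its mean is at least $1-\lambda\,\mathbb P[\kappa^-<\lambda n]-o(1)$.

When $h\sim B(S)$, the index $i$ is independent of $(S,h)$. Averaging $\psi$ over $i$ gives
$$(1-\kappa/n)\big(1-\lambda\mathbf 1\{\kappa<\lambda n\}\big)\le1-\lambda .$$
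The difference between the two means is at most $\overline{\mathrm{Adv}}_B$. Now (10) proves (a).

**Proof of (b).** On a query $x$, let $A$ return the sign of any edge directed from a training node to $x$, and $+1$ if there is none. It errs on $z_i$ only if $y_i=-1$ and all $n-1$ edges to the retained nodes point away from $x_i$. Compatibility then fixes their signs. This event has probability $\frac12\,2^{n-1}4^{-(n-1)}+o(1)=2^{-n}+o(1)$.

**Proof of (c).** We use the one-inclusion theorem (Haussler, Littlestone & Warmuth, 1994; for partial classes, Alon et al., 2021). It states that a class of VC dimension at most $d$ has a learner whose expected error from $r$ independent examples is at most $d/(r+1)$ on every realizable population.

Run $T$ rounds. In each round, give a training node weight $16^\ell$, where $\ell$ counts the earlier hypotheses that misclassify it. Draw $15d$ nodes independently in proportion to these weights, and apply the one-inclusion learner to them. Release the majority of the $T$ hypotheses.

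Each round has expected weighted error at most $1/15$, so the expected total weight at most doubles. A node misclassified by the majority has final weight at least $4^T$. The expected training error is therefore at most $2^{-T}$.

As long as index $i$ has not been drawn, a draw on $S$ conditioned to avoid $i$ has the law of the corresponding draw on $S^{-i}$. The two runs can thus be coupled to agree unless the run on $S$ draws $i$. That run draws at most $15dT$ indices, so
$$\sum_i\mathrm{TV}\big(B(S),B(S^{-i})\big)\le15dT .$$
Finally, $\bar s_B$ is at most the expected training error plus $\overline{\mathrm{Adv}}_B$. □

### A.6 Proof of Corollary 1

(i) Take $d=1$ and $\eta=2^{-n}$. Theorem 3(b) gives attainability. Put $\lambda=1-\log_2(4Cn)/n$; the claim is trivial if this is negative. Theorem 3(a) gives $\overline{\mathrm{Adv}}_B\ge\lambda(1-1/n)-2^{-n}\ge\lambda-2/n$.

(ii) For the lower bound, take $\lambda=(d/n)\log_2(1/(4\delta))\le1$ and $\eta=\lambda/4$. Theorem 3(a) gives $\overline{\mathrm{Adv}}_B\ge\lambda/4$ on average, and hence on some realizable population. For the upper bound, apply Theorem 3(c) with $T=\lceil\log_2(2/\delta)\rceil$. □

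### A.7 Scope and Extensions Not Proved Here

**Computation.** The learner in Theorem 1 solves a finite convex feasibility problem of exponential size. We do not give an efficient conversion of a trained graph neural network.

**Which residual.** Theorem 1(a) preserves error averaged over the fixed design. Part (b) uses the replacement's own residual, which may differ from the original learner's at a particular node.

**Which reconstruction attack.** The quantity $a_{\rm rec}$ concerns an attacker who reads the retrained prediction. It is a lower bound on what a better-informed attacker can recover.

**Which graphs.** Theorems 2 and 3 are worst-case statements. They leave open the optimal tradeoff in specific models such as the contextual stochastic block model. The lower bound of Theorem 3 also allows unlimited queries, and it makes no claim about total concept classes.
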